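# Deep neural networks of the size of the data yield regularization for nonlinear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expanding neural network methods regularize an ill-posed equation by enlarging a network until the discrepancy principle is met. The known bounds on the terminal size are powers of the noise level $\delta$, because they come from approximating the solution. We prove that, for holomorphic forward operators, the size is controlled by the number $n$ of measurements that determine the data to accuracy $\delta$. With complex output weights, width $O(n\log(n/\delta))$ and depth $O(\log(1/\delta))$ suffice for every solution in $H^s$, $s>d/2$. With real weights, a size polynomial in $n\log(1/\delta)$ suffices for almost every sample of a Gaussian wavelet prior of any positive smoothness. A counterexample shows that real networks admit no such bound for all solutions. For the Calderón problem with the conductivity known near the boundary, both bounds are polylogarithmic in $1/\delta$. The proofs rest on two nonlinear analogues of Carathéodory's theorem, which need no convexity and no lower bound on the derivative of the operator.

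## 1 Introduction

Many problems of tomography and parameter identification take the form of a nonlinear equation
$$A(f)=g. \tag{1}$$
The unknown $f^\dagger$ is a function on a domain in $\mathbb R^d$, and one observes $g^\delta$ with $\|g^\delta-g\|_{\mathcal Y}\le\delta$. Since $f^\dagger$ does not depend continuously on the data, regularization is needed [1].

Untrained neural networks are widely used to represent the unknown [2, 3]. A deterministic regularization theory for this approach was developed for shallow networks in [4], and for deep networks by Zhu, Wang and Zhang [5]. Their algorithms minimize a penalized residual over larger and larger architectures and stop by the discrepancy principle. For Lipschitz operators, the terminal width is $O(\delta^{-2})$ for Barron solutions [4]. For $C^s$ solutions, the product of terminal width and depth is $O(\delta^{-d/(2s-2)}|\log\delta|^2)$ [5].

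These bounds are far from the behavior observed in [5]. In one linear experiment the theoretical width is about $10^8$ and the algorithm stops at width 65. Small networks also suffice in their experiment on electrical impedance tomography. The proofs approximate $f^\dagger$ itself to accuracy $\delta$, and at finite smoothness this cannot be done with less than a power of $1/\delta$ parameters [6, 7]. The stopping rule, however, only asks that the data be reproduced. This leads to the question studied here: *if the data of a nonlinear problem consist of essentially $n$ numbers, does a network of size about $n$ give a regularized solution?*

For $n$ linear measurements, Carathéodory's theorem reduces a mixture of neurons to $n+1$ neurons without changing the data. This is the basis of representer theorems [8, 9]. The reduction moves along null vectors of the measurement map, and it has no direct nonlinear counterpart. A real level set may be a single point. Linearization leaves a quadratic error, and the implicit function theorem is of little use when singular values decay exponentially. Random sampling of neurons [10] does apply to nonlinear maps, but it costs $\delta^{-2}$ neurons. Mandache [11] showed that the data of the Calderón problem have small metric entropy. This yields a short list of representative coefficients, but does not bound their network size.

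Our contributions are as follows.

- We prove a Carathéodory theorem for holomorphic maps. Any $n$ bounded holomorphic measurements of a mixture are reproduced to accuracy $\varepsilon$ by $O(n\log(n/\varepsilon))$ of its atoms, with complex coefficients of bounded total modulus. The count is sharp up to a factor $\log n$.
- We prove a real counterpart at typical points. With high probability, the level set of a polynomial map through a Gaussian point contains a short combination of pseudorandom vectors.
- We deduce that expanding deep networks regularize holomorphic inverse problems at a size governed by the data, with explicit parameter radii. For the planar Calderón problem, complex output weights give width $O(\log^3(1/\delta))$ and depth $O(\log(1/\delta))$.

The first theorem uses the Koszul complex method of Hörmander [12]. Its central estimate is related to Klartag's lower bound for the Gaussian measure of neighborhoods of analytic sets [13]. The second theorem builds on the pseudorandom generator and cutoff argument of Kane [14], as developed in [15, 16] and extended to the signs of several polynomials in [17]. Here we must treat arbitrary functions of the values of a polynomial map, in order to meet its level sets exactly.

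Section 2 introduces the networks and states the two approximation theorems. Section 3 gives the algorithm and its analysis. Section 4 treats examples, and Section 5 concludes. The approximation theorems are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

Let $\Omega=(0,1)^d$ and $\mathcal C=C(\overline\Omega;\mathbb C)$, with norm $\|\cdot\|_\infty$. Fix $\alpha\in(0,1]$ and write $\|\cdot\|_\alpha$ for the norm of $C^{0,\alpha}(\overline\Omega)$. For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, sum and maximum norms. The open unit disc is $\mathbb D$. The value of $C$ may change from line to line.

We use Cauchy's estimates in the following form. If a holomorphic map is bounded by 1 on the unit ball of a Banach space, its Taylor term of degree $t$ at $h$ is bounded by $\|h\|^t$. On the ball of radius $1/2$, the map is 2-Lipschitz and differs from its Taylor polynomial of degree $D$ by at most $2^{-D}$.

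We consider two kinds of real solutions. The *spectral Barron class* $\mathcal B_\alpha$ consists of the functions
$$f(x)=\int_{\mathbb R^d\times[0,1]}\cos 2\pi(\omega\cdot x+b)\,d\nu(\omega,b),\qquad \int(1+|\omega|)^\alpha\,d|\nu|<\infty, \tag{2}$$
where $\nu$ is a real measure. By extension and Cauchy–Schwarz, it contains every real function in $H^s(\Omega)$ with $s>\alpha+d/2$.

A *Gaussian series of smoothness* $s>\alpha$ is
$$f(x)=\sum_{l\ge0}2^{-ls}\sum_{\psi}\sum_{j\in\mathbb Z^d}\xi_{l,\psi,j}\,\psi(2^lx-j), \tag{3}$$
with independent standard Gaussian coefficients. Terms vanishing on $\overline\Omega$ are omitted. Here $\psi$ runs through finitely many real, compactly supported Lipschitz functions. We require that each can be evaluated at a $b$-bit dyadic point to accuracy $2^{-b}$ in time polynomial in $b$. B-splines and Lipschitz Daubechies wavelets qualify. These are Gaussian priors of the Besov type used in [18]. If the coefficients of level $l$ are bounded by $B$, that level has
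$$\text{supremum norm}\le CB2^{-ls},\qquad C^{0,\alpha}\text{ norm}\le CB2^{-l(s-\alpha)}. \tag{4}$$
By Borel–Cantelli, almost surely one may take $B=C(f)(l+1)$ for all $l$.

### 2.2 Deep neural networks with bounded parameters

Let $\sigma(t)=\max\{t,0\}$. The class $\mathcal N(N,L,r)$ consists of the real ReLU networks on $\overline\Omega$ with width at most $N$, at most $L$ hidden layers, and all parameters of modulus at most $r$. The class $\mathcal N_{\mathbb C}(N,L,r)$ is defined in the same way, except that the output layer has complex parameters. Both classes are compact in $\mathcal C$, being finite unions of continuous images of compact sets.

Put $\Delta(t)=\operatorname{dist}(t,\mathbb Z)$. The first lemma is the sawtooth construction of [19].

**Lemma 1.** *If $0\le b\le1$ and $2^J\ge2(|\omega|_1+1)$, then $\Delta(\omega\cdot x+b)\in\mathcal N(2,J+1,4)$.*

*Proof.* On $[0,1]$, the $(J+1)$-fold iterate of $t\mapsto2\sigma(t)-4\sigma(t-\frac12)$ is $2\Delta(2^Jt)$. Apply it to $t=2^{-J}(\omega\cdot x+b)+\frac12$. ∎

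The second lemma is a variant of bit extraction [20]. It is proved in Appendix C.

**Lemma 2.** *Let $h$ be real with $\|h\|_\alpha\le R$, and let $S\ge l\ge2$. Suppose that a Boolean circuit with $S$ gates maps each $j\in\{0,\dots,2^l\}^d$ to a fixed-point binary number $h_j$ with $|h_j-h(2^{-l}j)|\le2^{-l}$. Then, with $C=C(d)$, there is $\phi\in\mathcal N(S^C,S^C,4)$ such that*
$$\|\phi\|_\alpha\le C(1+R),\qquad \|\phi-h\|_\infty\le C(1+R)2^{-l\alpha}.$$

### 2.3 Approximation theorems

The next two theorems approximate the measurements of a point. Their bounds do not depend on the dimension of the space in which the point lies.

**Theorem 1 (Holomorphic Carathéodory theorem).** *Let $F$ be a holomorphic map from the open unit ball of a complex Banach space to $\mathbb C^n$, with $|F|_\infty\le1$. Let $a$ be a Bochner integrable random vector with values in a set $\mathcal D$ of vectors of norm at most $1/400$. For every $\varepsilon\in(0,1)$ there are at most $Cn\log(2n/\varepsilon)$ elements $a_j\in\mathcal D$ and coefficients $c_j\in\mathbb C$ such that*
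$$\sum_j|c_j|\le160,\qquad \Big|F\Big(\sum_jc_ja_j\Big)-F(\mathbb Ea)\Big|_\infty\le\varepsilon.$$
*The constant $C$ is absolute.*

**Remark 1 (Sharpness).** On $\ell^1(\{1,\dots,n\}\times\{1,\dots,D\})$, put $F_i(z)=D^D\prod_jz_{ij}$. This is bounded by 1 on the unit ball. Let $a$ be uniform on the coordinate vectors divided by 400. Then $F_i(\mathbb Ea)=(400n)^{-D}$. For $\varepsilon$ equal to half this value, all $nD\asymp n\log(1/\varepsilon)/\log(2n)$ atoms are needed.

**Theorem 2 (Typical real level sets).** *There is an absolute constant $C$ with the following property. Let $M\ge n$, $D\ge1$, $0<\eta\le1/2$ and $T=\lceil(nD/\eta)^C\rceil$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^M$. Let $Y$ be a random vector with the same moments as $\xi$ up to order $8nD$, and let $\mathcal S$ be a compact set with $\mathbb P(Y\notin\mathcal S)\le\eta/T$. Put*
$$\mathcal L=\Big\{\sum_{i=1}^Tc_iy_i:\ y_i\in\mathcal S,\ c_i\in[-1,1]\Big\}.$$
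*Then every polynomial map $F:\mathbb R^M\to\mathbb R^n$ of degree at most $D$ satisfies*
$$\mathbb P\big(F(\xi)\in F(\mathcal L)\big)\ge1-5\eta.$$

The proofs are in Appendices A and B.

## 3 An expanding neural network method for holomorphic operators

### 3.1 Assumptions

Let $\mathcal Y$ be a complex Banach space. For some $\kappa>0$, let $\mathcal T=\{f\in\mathcal C:\|\operatorname{Im}f\|_\infty<\kappa\}$.

**Assumption 1 (Forward operator).**

(i) *(Holomorphy)* $A:\mathcal T\to\mathcal Y$ is holomorphic and bounded on bounded sets.

(ii) *(Data dimension)* There are nondecreasing integers $n_k\ge1$ and linear maps $\ell_k:\mathcal Y\to\mathbb C^{n_k}$ with $|\ell_ky|_\infty\le\|y\|_{\mathcal Y}$, such that
$$\|A(f)-A(h)\|_{\mathcal Y}\le C_R\Big(2^{-k}+2^k\big|\ell_k\big(A(f)-A(h)\big)\big|_\infty\Big) \tag{5}$$
for all $k\ge1$, $R>0$ and $f,h\in\mathcal T$ with $\|f\|_\infty,\|h\|_\infty\le R$.

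Condition (ii) says that $n_k$ sufficiently precise measurements determine the data to accuracy of order $2^{-k}$. No growth condition is imposed on $n_k$. If $\mathcal Y=\mathbb C^n$, one can take $n_k=n$.

**Assumption 2 (Regularizer).** The functional $\mathcal R:\mathcal C\to[0,\infty]$ has compact sublevel sets and is bounded on bounded subsets of $C^{0,\alpha}(\overline\Omega)$.

One choice is $\mathcal R=\|\cdot\|_\alpha$. For $\alpha=1$, another is the $W^{1,p}$ norm with $d<p<\infty$, which is the choice made for impedance tomography in [5].

### 3.2 The expanding algorithm

We specify the class $\mathcal M_k$ used at stage $k$ in two cases.

**Case I (Complex output weights).** With a sufficiently large absolute constant $C_0$, put
$$N_k=\lceil C_0n_k(k+\log n_k)\rceil,\qquad L_k=\lceil2k/\alpha\rceil,$$
$$\mathcal M_k=\Big\{\phi\in\mathcal N_{\mathbb C}(N_k,L_k,k+4):\ \|\operatorname{Im}\phi\|_\infty\le\frac{\kappa}{2\log(k+2)}\Big\}.$$

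**Case II (Real weights).** With a sufficiently large $C_0$, depending only on $d,s,\alpha$ and the functions $\psi$ in (3), put
$$N_k=L_k=\lceil(2kn_k)^{C_0}\rceil,\qquad\mathcal M_k=\mathcal N(N_k,L_k,4).$$

The objective is
$$J_k^\delta(\phi)=\|A(\phi)-g^\delta\|_{\mathcal Y}+2^{-k}\mathcal R(\phi).$$
For $0<\delta\le1$, choose an integer $1\le k_{\min}(\delta)\le1+\log_2(1/\delta)$. In Case I we require $k_{\min}(\delta)\to\infty$ as $\delta\to0$, at any speed.

**Algorithm 1.** Fix $\tau>1$ and start at $k=k_{\min}(\delta)$.

1. Compute a minimizer $f_k^\delta$ of $J_k^\delta$ over $\mathcal M_k$.
2. If $\|A(f_k^\delta)-g^\delta\|_{\mathcal Y}\le\tau\delta$, return $k(\delta)=k$ and $f^\delta=f_k^\delta$. Otherwise increase $k$ by one and repeat.

This is the scheme of Algorithm 1 in [5], with new classes and a new penalty weight. There the weight follows the approximation error of the solution. Here it follows the approximation error of the data. No bound on a norm of $f^\dagger$ is needed as input.

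### 3.3 Convergence analysis

**Theorem 3 (Main theorem).** *Let Assumptions 1 and 2 hold. The following statements hold in Case I for every $f^\dagger\in\mathcal B_\alpha$, and in Case II for almost every sample $f^\dagger$ of (3). The constant $C$ may depend on $f^\dagger$. Neither $C$ nor the exceptional set depends on $\delta\in(0,1]$ or on the noise.*

**(a) Existence.** *Each $J_k^\delta$ has a minimizer in $\mathcal M_k$.*

**(b) Finite termination and architecture control.** *The algorithm stops at $k(\delta)\le\log_2(1/\delta)+C$. With $n=n_{\lceil\log_2(1/\delta)+C\rceil}$, the terminal width and depth therefore satisfy*
$$N(\delta)=O\big(n\log(2n/\delta)\big),\qquad L(\delta)=O\big(\log(2/\delta)\big)\qquad\text{in Case I},$$
$$N(\delta)=L(\delta)=O\big((n\log(2/\delta))^{C_0}\big)\qquad\text{in Case II}.$$

**(c) Convergence.** *We have*
$$\mathcal R(f^\delta)\le C,\qquad\|A(f^\delta)-g\|_{\mathcal Y}\le(\tau+1)\delta. \tag{6}$$
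*If $f^\dagger$ is the only real solution of (1) with finite $\mathcal R$, then $\|f^\delta-f^\dagger\|_\infty\to0$ as $\delta\to0$.*

In Case I, $\operatorname{Re}f^\delta$ is a real network of the same size, and it also converges. Since $\alpha>0$ is arbitrary, Case I covers every real $f^\dagger\in H^s$ with $s>d/2$, and Case II covers every smoothness $s>0$. By (6), any conditional stability estimate on the sublevel sets of $\mathcal R$ gives the corresponding convergence rate. In Case I that estimate must allow complex functions.

The main step of the proof is the following proposition.

**Proposition 1.** *For $f^\dagger$ as in Theorem 3, there are $C$ and $\phi_k\in\mathcal M_k$ such that, for all $k\ge1$,*
$$\|A(\phi_k)-A(f^\dagger)\|_{\mathcal Y}\le C2^{-k},\qquad\|\phi_k\|_\alpha\le C. \tag{7}$$

*Proof.* It suffices to treat large $k$, since $\phi_k=0$ serves for finitely many indices. By Cauchy's estimates, $A$ is Lipschitz on bounded sets of real functions.

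**Case I.** As in [21], we pass from cosines to triangle waves. Inserting
$$\cos2\pi t=-\pi^2\int_0^1\Delta(t-b)\cos(2\pi b)\,db$$
into (2) gives a finite real measure $\nu'$ with
$$f^\dagger=\int a_{\omega,b}\,d\nu',\qquad a_{\omega,b}(x)=(1+|\omega|)^{-\alpha}\Delta(\omega\cdot x+b).$$
The atoms satisfy $\|a_{\omega,b}\|_\alpha\le C$ and $\|a_{\omega,b}\|_\infty\le(1+|\omega|)^{-\alpha}$. Let $\nu_k$ be the restriction of $\nu'$ to $|\omega|\le2^{k/\alpha}$, and let $f_k=\int a_{\omega,b}\,d\nu_k$. Then $\|f_k-f^\dagger\|_\infty\le C2^{-k}$.

Put $K=\lfloor k^{1/(2d+2)}\rfloor$. If $|\omega|>K$, set $\bar a_{\omega,b}=0$. Otherwise let $\bar a_{\omega,b}$ be the atom obtained by rounding $(\omega,b)$ to the grid $K^{-1}\mathbb Z^{d+1}$. For large $k$ there are at most $k$ rounded atoms, and
$$\|a_{\omega,b}-\bar a_{\omega,b}\|_\infty\le CK^{-\alpha}.$$
With $h_0=\int\bar a_{\omega,b}\,d\nu_k$, the difference $f_k-h_0$ is the mean of a random function with values $\pm\|\nu_k\|(a_{\omega,b}-\bar a_{\omega,b})$. For large $k$, these values have supremum norm at most $\kappa/400$.

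The map $h\mapsto\ell_kA(h_0+h)$ is holomorphic on $\|h\|_\infty<\kappa$ and bounded there uniformly in $k$. After normalization, Theorem 1 applies with $\varepsilon=4^{-k}$. It yields a complex combination $\phi_k$ of at most $k+C'n_k(k+\log n_k)$ atoms, with $C'$ absolute, such that
$$|\ell_k(A(\phi_k)-A(f_k))|_\infty\le C4^{-k},\qquad\|\phi_k-h_0\|_\infty\le CK^{-\alpha}.$$
The moduli of its coefficients sum to at most $321\|\nu'\|$. Together with (5), this proves (7).

Since $h_0$ is real, the constraint on $\operatorname{Im}\phi_k$ holds for large $k$. Placing the networks of Lemma 1 side by side shows that $\phi_k\in\mathcal M_k$.

**Case II.** Put $\Lambda=2kn_k$. We shall apply Theorem 2 with $2n_k$ components, $D=2k$ and $\eta=k^{-2}$. Then $T\le\Lambda^{C_1}$ for an absolute constant $C_1$. Set
$$l_0=\Big\lceil\frac{(C_1+2)\log_2\Lambda}{s-\alpha}\Big\rceil,\qquad l_1=l_0+\lceil2k/s\rceil.$$
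Split (3) as $f^\dagger=h_0+h(\xi)+h_\infty$, according to the levels $l\le l_0$, $l_0<l\le l_1$ and $l>l_1$. Here $\xi\in\mathbb R^M$ lists the middle coefficients and $h(\cdot)$ is linear. Adding dummy coordinates if necessary, we have $M\ge2n_k$ and $\log M=O(\Lambda)$. By (4), almost surely
$$\|h_0\|_\alpha\le C,\qquad\|h(\xi)\|_\infty\to0,\qquad\|h_\infty\|_\infty\le C2^{-k}.$$

*Pseudorandom coefficients.* Let $m=32kn_k$, let $t$ be uniform on $(\mathbb R/\mathbb Z)^m$, and let $\Phi$ be the standard normal distribution function. Define
$$Y_j(t)=\Phi^{-1}\Big(\sum_{i=0}^{m-1}t_ij^i\bmod1\Big),\qquad1\le j\le M.$$
A nonsingular integer Vandermonde matrix preserves Haar measure on the torus. Hence any $m$ of the $Y_j$ are independent standard Gaussians, and $Y$ has the required moments.

Let $\mathcal S$ be the compact set of those $Y(t)$ with $|Y(t)|_\infty\le\Lambda$. For large $k$,
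$$\mathbb P(Y\notin\mathcal S)\le2Me^{-\Lambda^2/2}\le\eta/T.$$
Every $X\in\mathcal L$ has $|X|_\infty\le\Lambda^{C_1+1}$. By (4) and the choice of $l_0$, it follows that $\|h(X)\|_\alpha\le C/\Lambda$.

*Matching the data.* Condition on $h_0$. Let $P$ be the Taylor polynomial of degree $2k$ of $v\mapsto\ell_kA(h_0+v)$, and put
$$F(X)=\big(\operatorname{Re}P(h(X)),\operatorname{Im}P(h(X))\big).$$
The condition $F(\xi)\in F(\mathcal L)$ is closed in $(h_0,\xi)$. By Theorem 2, it fails with probability at most $5k^{-2}$. By Borel–Cantelli, almost surely for all large $k$ there is $X\in\mathcal L$ with $F(X)=F(\xi)$.

The Taylor errors at $h(X)$ and $h(\xi)$ are at most $C4^{-k}$. Thus, by (5), the real function $h_*=h_0+h(X)$ satisfies
$$\|A(h_*)-A(f^\dagger)\|_{\mathcal Y}\le C2^{-k},\qquad\|h_*\|_\alpha\le C.$$

*Realization by a network.* The function $h_*$ is specified by $\Lambda^{O(1)}$ real numbers: the coefficients of $h_0$, the factors $2^{-ls}$, and the $T$ coefficients and seeds that define $X$. For large $k$, all are bounded by $\Lambda$.

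Put $l_2=\lceil k/\alpha\rceil$. At a point of the grid $2^{-l_2}\mathbb Z^d$, only $O(l_1)$ terms of $h_*$ are nonzero. On $[\Phi(-\Lambda),\Phi(\Lambda)]$, the function $\Phi^{-1}$ has Lipschitz constant at most $3e^{\Lambda^2/2}$, and it can be computed by bisection from the Taylor series of $\Phi$. The integers $j^i$ have $O(\Lambda^2)$ bits. Hence $\Lambda^{O(1)}$ bits of each specifying number suffice to compute a grid value of $h_*$ to accuracy $2^{-l_2}$, in time $\Lambda^{O(1)}$.

Polynomial-time computations have polynomial-size Boolean circuits, into which these bits can be wired. Lemma 2 now gives $\phi_k\in\mathcal M_k$ with $\|\phi_k\|_\alpha\le C$ and $\|\phi_k-h_*\|_\infty\le C2^{-k}$. All exponents depend only on $d,s,\alpha$ and the functions $\psi$. This proves (7). ∎

*Proof of Theorem 3.* **(a)** The set $\mathcal M_k\subset\mathcal T$ is compact and contains 0. The functional $J_k^\delta$ is lower semicontinuous on it and finite at 0.

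**(b)** By Proposition 1 and Assumption 2, there is $C_*$ such that
$$J_k^\delta(f_k^\delta)\le J_k^\delta(\phi_k)\le\delta+C_*2^{-k}\qquad(k\ge1). \tag{8}$$
The stopping test is therefore passed as soon as $k\ge k_{\min}(\delta)$ and $C_*2^{-k}\le(\tau-1)\delta$.

**(c)** By (8) and (b), $\mathcal R(f^\delta)\le2^{k(\delta)}\delta+C_*\le C$. The other bound in (6) follows from the stopping test. Hence every sequence $f^{\delta_i}$ with $\delta_i\to0$ has a uniformly convergent subsequence, whose limit has finite $\mathcal R$. The limit is real; in Case I this follows from $k(\delta_i)\to\infty$. By continuity of $A$ it solves (1), so it equals $f^\dagger$. ∎

## 4 Examples

**Example 1 (Calderón problem).** Let $d\ge2$ and let $B$ be an open ball containing $\overline\Omega$. Let $\chi:B\to[0,1]$ be Lipschitz, positive on $\Omega$ and zero elsewhere. Put $\gamma_f=e^{\chi f}$, so that $\gamma_f=1$ outside $\Omega$. Let $u_h^f$ solve
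$$\nabla\cdot(\gamma_f\nabla u)=0\ \text{ in }B,\qquad u=h\ \text{ on }\partial B.$$
The data are the difference of Dirichlet-to-Neumann maps $A(f)=\Lambda_{\gamma_f}-\Lambda_1$. We take for $\mathcal Y$ the bounded bilinear forms on $H^{1/2}(\partial B)/\mathbb C$, where $\|h\|=\|\nabla u_h^0\|_{L^2(B)}$.

*Verification of Assumption 1.* Take $\kappa=1$. For $f\in\mathcal T$ with $\|f\|_\infty\le R$, we have $\operatorname{Re}\gamma_f\ge e^{-R}\cos1$ and $|\gamma_f|\le e^R$. Part (i) follows from the Lax–Milgram lemma and the holomorphy of operator inversion.

For (ii) we argue as in [11]. The form $A(f)$ is symmetric, and
$$A(f)(h,h')=\int_\Omega(\gamma_f-1)\nabla u_h^f\cdot\nabla u_{h'}^0.$$
Choose a concentric ball containing $\Omega$, with radius ratio $\rho<1$. Let $\Pi_m$ project onto the spherical harmonics of degree at most $m$. Gradients of homogeneous harmonic polynomials of different degrees are orthogonal on concentric balls. Therefore $\Pi_mh'=0$ implies $\|\nabla u^0_{h'}\|_{L^2(\Omega)}\le\rho^m\|h'\|$. By symmetry,
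$$\|A(f)-A(f)(\Pi_m\cdot,\Pi_m\cdot)\|_{\mathcal Y}\le C_R\rho^m.$$
Take $m=\lceil k/\log_2(1/\rho)\rceil$, and let $\ell_k$ list the matrix entries in an orthonormal basis of the range of $\Pi_m$. Then $n_k=O(k^{2d-2})$. The norm of such a matrix is at most $\sqrt{n_k}\le C2^k$ times its largest entry, which gives (5).

*Consequences.* In Case I, for every $f^\dagger\in\mathcal B_\alpha$, the algorithm stops with
$$N(\delta)=O\big(\log^{2d-1}(1/\delta)\big),\qquad L(\delta)=O\big(\log(1/\delta)\big).$$
In Case II it stops at polylogarithmic width and depth for almost every $f^\dagger$.

A bounded, uniformly positive real conductivity is determined by its Dirichlet-to-Neumann map if $d=2$ [22]. The same holds among Lipschitz conductivities if $d\ge3$ [23]. Thus $f^\delta\to f^\dagger$ uniformly for $\mathcal R=\|\cdot\|_\alpha$, with $\alpha=1$ if $d\ge3$.

In the plane, real conductivities with common ellipticity and Hölder bounds satisfy $\|\gamma-\gamma'\|_\infty\le C|\log\|\Lambda_\gamma-\Lambda_{\gamma'}\||^{-c}$ for some $c>0$ and small data differences [24]. In Case II, (6) therefore also gives
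$$\|\gamma_{f^\delta}-\gamma_{f^\dagger}\|_\infty=O(|\log\delta|^{-c}).$$

**Example 2 (Finitely many measurements).** Let the conductivity $e^f$ be unknown on all of $\overline\Omega$, and let the data be $n$ fixed entries of its Dirichlet-to-Neumann map on $\partial\Omega$. Assumption 1 holds with $n_k=n$. In Case I, the algorithm stops at width $O(n\log(2n/\delta))$ and satisfies (6). Uniqueness is not available from these data, so we make no convergence claim here.

**Example 3 (Real networks cannot handle every solution).** Let
$$f^\dagger(x)=\sum_{j\ge1}\epsilon_jj^{-3}\cos2\pi jx_1,$$
with independent random signs $\epsilon_j$. Every such function lies in $\mathcal B_1$.

The class $\mathcal N(W,W,W)$ has $O(W^3)$ parameters, and its realization map is $W^{O(W)}$-Lipschitz. It is therefore covered by $\exp(O(W^4\log W))$ balls in $L^2$ of radius $W^{-15}/4$. A ball of twice this radius determines the first $W^5$ signs, so it has probability at most $2^{-W^5}$. By Borel–Cantelli we can fix the signs so that
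$$\operatorname{dist}_{L^2}\big(f^\dagger,\mathcal N(W,W,W)\big)\ge W^{-15}/4\qquad\text{for all large }W.$$

Append the single measurement $\int_\Omega(f-f^\dagger)^2$ to the operator of Example 1. Assumption 1 still holds, with $n_k=O(k^{2d-2})$. Any real $\phi\in\mathcal N(W,W,W)$ that passes the discrepancy test has $\|\phi-f^\dagger\|_{L^2}^2\le(\tau+1)\delta$. Hence $W\ge c\,\delta^{-1/30}$ for small $\delta$. For the same problem, Case I stops at polylogarithmic size.

## 5 Conclusions

For holomorphic inverse problems, the size at which an expanding network meets the discrepancy principle is bounded in terms of the dimension of the data and $\log(1/\delta)$. Complex output weights give a nearly linear width bound for all spectral Barron solutions. Real weights give a polynomial bound for almost all solutions, and Example 3 shows that some exceptional set is unavoidable.

As in [5], the analysis concerns global minimizers and does not bound the cost of training. We have not optimized the exponent $C_0$ in Case II. For the Calderón operator itself, we do not know whether real networks of polylogarithmic size suffice for every smooth conductivity.

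## Appendix A. Proof of Theorem 1

We need to solve the $\bar\partial$-equation on a polydisc with a constant that grows only polynomially in the dimension. This is a standard product argument; compare [25]. Derivatives are taken in the sense of distributions.

**Lemma 3.** *Let $\mu_0$ be a measure on $\mathbb D$ whose density takes values in $[c,\Gamma^2c]$ for some $c>0$. Every $\bar\partial$-closed $(0,q)$-form $\varphi$ on $\mathbb D^M$, with $q\ge1$ and coefficients in $L^2(\mu_0^{\otimes M})$, equals $\bar\partial v$ for some $v$ with $\|v\|\le2M\Gamma\|\varphi\|$.*

*Proof.* By Schur's test, the Cauchy transform has norm at most 2 on $L^2(\mathbb D)$, hence at most $2\Gamma$ on $L^2(\mu_0)$. Let $\Pi$ be the orthogonal projection of $L^2(\mu_0)$ onto the holomorphic functions, and let $\mathcal K$ be the Cauchy transform followed by $I-\Pi$. Then $\partial_{\bar w}\mathcal K=I$. Also $\mathcal K\partial_{\bar w}u=(I-\Pi)u$ whenever $u,\partial_{\bar w}u\in L^2$. Let $\Pi_j$ and $\mathcal K_j$ act in the variable $w_j$.

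Write $\varphi=d\bar w_j\wedge\beta+\gamma$, where $\beta$ and $\gamma$ do not contain $d\bar w_j$. Closedness gives $\partial_{\bar w_j}\gamma=\bar\partial'\beta$, where $\bar\partial'$ acts in the other variables. Pairing with test forms in those variables shows that $\bar\partial'\mathcal K_j\beta=(I-\Pi_j)\gamma$. Consequently
$$\varphi-\bar\partial\mathcal K_j\beta=\Pi_j\gamma.$$
The right side is closed and has norm at most $\|\varphi\|$. It contains neither $d\bar w_j$ nor any differential absent from $\varphi$. Performing this step for $j=1,\dots,M$ leaves zero, and each of the $M$ corrections has norm at most $2\Gamma\|\varphi\|$. ∎

We prove Theorem 1 with error $5\varepsilon$, which suffices.

**Step 1: reduction to finitely many atoms.** The function $|F-F(\mathbb Ea)|^2$ has second derivative bounded by $Cn$ on the ball of radius $1/400$. Write $\mathbb Ea$ as a sum of $M$ terms $\mathbb Ea/M$, and replace them one at a time by independent copies of $a/M$. Each first-order term has mean zero, so each replacement increases the expectation of this function by at most $Cn/M^2$. Taking $M=\lceil Cn/\varepsilon^2\rceil$, we find $a_1,\dots,a_M\in\mathcal D$ with
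$$\Big|F\Big(\frac1M\sum_ja_j\Big)-F(\mathbb Ea)\Big|\le\varepsilon.$$

Put $D=\lceil\log_2(1/\varepsilon)\rceil$ and $m=\lceil C_1n\log(2n/\varepsilon)\rceil\ge nD$, with $C_1$ to be chosen. If $M\le2m$ we are done. Otherwise put $p=m/M<1/2$ and
$$h(w)=\frac1m\sum_jw_ja_j,\qquad w^*=(p,\dots,p),\qquad G(w)=P(h(w))-P(h(w^*)),$$
where $P$ is the Taylor polynomial of $F$ of degree $D$. We have $|P(h)|_\infty\le e^{D\|h\|}$ everywhere, and $|P(h(w^*))|_\infty\le2$. Hence, on all of $\mathbb C^M$,
$$|G_i(w)|\le3e^{|w|_1/n},\qquad|\partial_jG_i(w)|\le9e^{|w|_1/n}. \tag{9}$$

Let $E=\{w\in\mathbb D^M:|G(w)|_\infty\le\varepsilon\}$ and $\varrho=\varepsilon/M$. Define the probability measures
$$\mu_1=(1-p)\operatorname{Unif}(\varrho\mathbb D)+p\operatorname{Unif}(\mathbb D),\qquad\mu=\mu_1^{\otimes M}.$$
A typical point for $\mu$ has about $m$ coordinates that are not negligible. We shall prove that
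$$1\le e^{4m}(2n/\varepsilon)^{C_2n}\int_Ee^{4|w|_1}\,d\mu, \tag{10}$$
where $C_2$ is absolute and does not depend on $C_1$.

**Step 2: a holomorphic function of small norm.** We work in the exterior algebra generated by $d\bar w_1,\dots,d\bar w_M$ and symbols $e_1,\dots,e_n$. Let $\iota$ be the antiderivation, linear over functions, with $\iota e_i=G_i$ and $\iota\,d\bar w_j=0$. Since $G$ is holomorphic, $\iota\bar\partial+\bar\partial\iota=0$. Thus $\mathrm d=\bar\partial+\iota$ satisfies $\mathrm d^2=0$.

Choose a smooth $\chi:\mathbb C\to[0,1]$ with $\chi(t)=1$ for $|t|\le\varepsilon/2$, $\chi(t)=0$ for $|t|\ge\varepsilon$, and $|\nabla\chi|\le C/\varepsilon$. Put
$$\vartheta_i=1-\mathrm d\Big(\frac{1-\chi(G_i)}{G_i}e_i\Big)=\chi(G_i)+\frac{\bar\partial(\chi\circ G_i)}{G_i}\wedge e_i,\qquad\vartheta=\vartheta_1\wedge\dots\wedge\vartheta_n.$$
Write $\vartheta=\sum_{q=0}^n\vartheta^q$, where $\vartheta^q$ has degree $q$ both in the $e_i$ and in the $d\bar w_j$. From $\mathrm d\vartheta=0$ we get $\bar\partial\vartheta^q=-\iota\vartheta^{q+1}$. Near $w^*$ we have $\vartheta=1$. By (9),
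$$|\vartheta^q|\le(2n/\varepsilon)^{Cn}e^{|w|_1}\mathbf 1_E\quad\text{on }\mathbb D^M.$$

For $0\le q\le n$, define $\|v\|_q^2=\int|v|^2e^{2q|w|_1/n}\,d\mu$. This is the norm for a product measure, and the density of each factor varies by a ratio of at most $e^2/(p\varrho^2)\le e^2M^3/\varepsilon^2$. So Lemma 3 applies to the coefficient of each product of the $e_i$, with constant $(2n/\varepsilon)^C$. By (9), we also have $\|\iota v\|_{q-1}\le3n\|v\|_q$.

Set $v^{n+1}=0$. For $q=n,\dots,1$, use Lemma 3 with the norm $\|\cdot\|_q$ to solve
$$\bar\partial v^q=\vartheta^q-\iota v^{q+1}.$$
The right side is closed, because applying $\bar\partial$ gives $-\iota\vartheta^{q+1}+\iota(\vartheta^{q+1}-\iota v^{q+2})=0$. For the same reason, $u=\vartheta^0-\iota v^1$ is a holomorphic function. The $n$ estimates combine to give
$$\|u\|_0^2\le(2n/\varepsilon)^{C_2n}\int_Ee^{4|w|_1}\,d\mu. \tag{11}$$

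**Step 3: evaluation at $w^*$.** On a small polydisc around $w^*$ we have $1-u=\mathrm dv$, where $v=\sum_qv^q$. Suppose that the highest component of $v$ is $v^q$ with $q\ge2$. Since $\mathrm dv$ is a function, $\bar\partial v^q=0$. By Lemma 3, $v^q=\bar\partial b$ for some square-integrable $b$. Replacing $v$ by $v-\mathrm db$ removes this component, changes only the next lower one, and preserves $\mathrm dv$.

After finitely many such steps, $v=\sum_iv_ie_i$ with holomorphic $v_i$. Thus $1-u=\sum_iG_iv_i$ near $w^*$, and so $u(w^*)=1$.

Monomials are orthogonal in $L^2(\mu)$, and $\int|w|^{2t}d\mu_1\ge p/(t+1)$. Cauchy–Schwarz gives
$$1=|u(w^*)|^2\le\Big(1+\sum_{t\ge1}(t+1)p^{2t-1}\Big)^M\|u\|_0^2\le(1+4p)^M\|u\|_0^2\le e^{4m}\|u\|_0^2.$$
With (11), this proves (10).

**Step 4: a sparse point of $E$.** Let $\nu(w)=\#\{j:|w_j|\ge\varrho\}$. Then $|w|_1\le\nu(w)+1$ on $\mathbb D^M$, and
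$$\int e^{5\nu}d\mu\le(1+pe^5)^M\le e^{149m}.$$
If $\nu>160m$ throughout $E$, the integral in (10) is at most $e^{4-11m}$. This contradicts (10) when $C_1$ is large enough. Hence some $w\in E$ has $\nu(w)\le160m$.

For this point, $\|h(w)\|\le161/400<1/2$. Adding the two Taylor errors gives $|F(h(w))-F(h(w^*))|_\infty\le3\varepsilon$. Deleting the coordinates of modulus less than $\varrho$ changes $F(h(w))$ by at most $\varepsilon$. At most $160m$ coefficients $c_j=w_j/m$ remain, and their moduli sum to at most 160. Together with Step 1, this proves the theorem. ∎

## Appendix B. Proof of Theorem 2

We may assume that $F'$ has rank $n$ at some point, and hence almost everywhere. Indeed, this is true of $F(x)+t(x_1,\dots,x_n)$ for all small $t\ne0$. If the theorem holds for a sequence of these maps with $t\to0$, then with probability at least $1-5\eta$ its event occurs infinitely often. Compactness of $\mathcal L$ then gives $F(\xi)\in F(\mathcal L)$.

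In this appendix, $\Lambda=nD/\eta\ge2$ and $m=2nD$. All constants in $O(\cdot)$ are absolute. We use three classical facts.

**(F1)** For a real polynomial $P$ of degree at most $t$ in standard Gaussian variables, $\|P\|_4\le C^t\|P\|_1$ (hypercontractivity). If $\mathbb P(|P|\le b)\ge1/2$, then $\|P\|_2\le(Ct)^tb$ (Carbery–Wright [26, Theorem 8]).

**(F2)** A nonnegative polynomial of degree at most $t$ on an interval is bounded there by $(t+1)^2$ times its average (Nikolskii).

**(F3)** Let a Banach-valued polynomial of degree at most $t$ be bounded by 1 on an interval of length $h$. Then it is bounded by $C$ within distance $h/t^2$ of the interval, and within complex distance $h/t$ of its midpoint (Bernstein).

### B.1 A torus action

Write $Z=(y_1,y_1',\dots,y_n,y_n')\in(\mathbb R^M)^{2n}$ and $x(Z)=n^{-1/2}\sum_iy_i$. For $u\in\mathbb R^n$, let $O_u$ be the rotation
$$(y_i,y_i')\mapsto(y_i\cos u_i+y_i'\sin u_i,\ -y_i\sin u_i+y_i'\cos u_i).$$
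For a second vector $W$ of the same shape, put
$$Z_\theta=Z\cos\theta+W\sin\theta,\qquad W_\theta=-Z\sin\theta+W\cos\theta.$$
With $\zeta=(\theta,u)$, the formula $\zeta\cdot(Z,W)=(O_uZ_\theta,O_uW_\theta)$ defines an action of the $(n+1)$-torus that preserves Gaussian measure. Unless stated otherwise, probabilities refer to independent standard Gaussian $Z$ and $W$.

Let $Q(Z,W)$ be a vector-valued polynomial of degree at most $m$, and of degree at most one in $W$. Expand
$$Q(\zeta\cdot(Z,W))=\sum_\beta Q_\beta(Z,W)\zeta^\beta.$$
Differentiation in $\theta$ acts as $W\cdot\nabla_Z-Z\cdot\nabla_W$. Hence $Q_\beta$ has degree at most $\min\{m,|\beta|+1\}$ in $W$. Define
$$[Q]_a^2(Z)=\sum_\beta a^{2|\beta|}\,\mathbb E_W|Q_\beta(Z,W)|^2.$$
This is a polynomial in $Z$ of degree at most $2\deg Q$, and $[Q]_0^2=\mathbb E_W|Q|^2$.

The next lemma is a version of the local hyperconcentration estimates of [15, 16].

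**Lemma 4.** *There is $a=\Lambda^{-O(1)}\le1$ such that, for every such $Q$, the bound $[Q]_a\le\Lambda^{O(1)}[Q]_0$ holds with probability at least $1-\eta$.*

*Proof.* Fix $(Z,W)$ and put $w_j=e^{i\zeta_j}$. Then $Q(\zeta\cdot(Z,W))=P(w)\prod_jw_j^{-m}$, where $P$ is a polynomial of degree at most $2m$ in each variable. Assume that $P\ne0$; otherwise (12) below is trivial on this orbit. For $0\le j\le n+1$, let $\psi_j(w)$ be the supremum of $\log|P|$ when each of the first $j$ variables is moved by at most $\lambda$.

As a function of $w_j$, the function $\psi_{j-1}$ is subharmonic and at most $2m\log^+|w_j|+O(1)$, for almost every value of the other variables. Its Riesz measure $\nu$ therefore has mass at most $2m$, and its representation as a logarithmic potential gives
$$0\le\psi_j(w)-\psi_{j-1}(w)\le\int\log\Big(1+\frac\lambda{|w_j-z|}\Big)d\nu(z)\le\int\frac{\sqrt\lambda}{|w_j-z|^{1/2}}\,d\nu(z).$$
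The mean of $\psi_{n+1}-\psi_0$ over the torus is thus at most $Cnm\sqrt\lambda$. Choose $\lambda=(c\eta/(nm))^2$ with $c$ small. By Markov's inequality, $\psi_{n+1}-\psi_0\le1$ outside a fraction $\eta/4$ of the torus. By invariance of Gaussian measure, with probability at least $1-\eta/4$,
$$\sup_{\zeta\in\mathbb C^{n+1},\,|\zeta|_\infty\le\lambda/2}|Q(\zeta\cdot(Z,W))|\le e^2|Q(Z,W)|. \tag{12}$$

For $Z$ outside a set of probability $\eta$, (12) holds with $W$-probability at least $3/4$. Also $|Q|\le2[Q]_0$ with $W$-probability at least $3/4$. By Cauchy's estimates, with $W$-probability at least $1/2$,
$$|Q_\beta|\le2e^2(2/\lambda)^{|\beta|}[Q]_0\quad\text{for all }\beta.$$
Applying (F1) to $|Q_\beta|^2$ gives $\mathbb E_W|Q_\beta|^2\le\Lambda^{O(|\beta|+1)}[Q]_0^2$. Now sum over $\beta$, using that there are at most $(n+1)^t$ multi-indices of order $t$. ∎

Lemma 4 concerns typical points. We also need a majorant that is well behaved at every point.

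**Lemma 5.** *Let $p(Z)$ be a nonzero, nonnegative polynomial of degree at most $m$. There is a polynomial $q>0$ of degree at most $m$ with the following properties.*

*(i) $p\le\Lambda^{O(1)}q$ everywhere.*

*(ii) For every $Z$, the coefficients of $q(Z_\theta)=\sum_jq_j(Z,W)\theta^j$ satisfy $(\mathbb E_W|q_j|^4)^{1/4}\le\Lambda^{O(j+1)}q(Z)$.*

*(iii) $q\le\Lambda^{O(1)}p$ with probability at least $1-\eta$.*

*Proof.* Let $U_cp(Z)=\mathbb E_Wp(cZ+\sqrt{1-c^2}\,W)$. This is a polynomial of degree at most $m$ in $c$, positive for $|c|<1$, and $U_cU_{c'}=U_{cc'}$. With $a$ from Lemma 4, let $q$ be the average of $U_cp$ over $c\in I=[\cos(a/2),1]$.

By (F2), $U_cp\le(m+1)^2q$ for $c\in I$. Taking $c=1$ gives (i). For $|\theta|\le a/2$, the Taylor expansion in $\theta$ gives $U_{\cos\theta}\,p\le2[p]_a$. Thus (iii) follows from Lemma 4.

For (ii), choose $\theta_0=\Lambda^{-O(1)}\le1/m$ with $1-\cos\theta_0\le|I|/m^2$. For real $|\theta|\le\theta_0$, (F2) and (F3) give
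$$\mathbb E_W|q(Z_\theta)|=\frac1{|I|}\int_IU_{c\cos\theta}\,p(Z)\,dc\le Cm^2q(Z).$$
With $t=\tan(\theta/2)$, the function $(1+t^2)^mq(Z_\theta)$ is an $L^1(W)$-valued polynomial of degree at most $2m$ in $t$. By (F3), the bound $\mathbb E_W|q(Z_\theta)|\le Cm^2q(Z)$ extends to complex $|\theta|\le\theta_0/(Cm)$. Cauchy's estimates give $\mathbb E_W|q_j|\le\Lambda^{O(j+1)}q(Z)$. Since $q_j$ has degree at most $j$ in $W$, (F1) gives (ii). ∎

### B.2 The test function

Define
$$\mathbf B(Z)=n^{-1/2}F'(x(Z))\,[y_1',\dots,y_n'],\qquad R=\det\mathbf B,\qquad V=\operatorname{adj}(\mathbf B)\,F'(x(Z))\,x(W).$$
The polynomial $Q=(R,V)$ has degree at most $nD$, and degree at most one in $W$. Put $\mathcal F(\theta,u)=F(x(O_uZ_\theta))$. Then $\partial_u\mathcal F=\mathbf B(O_uZ_\theta)$. Wherever $R\neq0$, we therefore have
$$\partial_\theta\mathcal F=(\partial_u\mathcal F)\,v,\qquad v(\theta,u)=(V/R)(\zeta\cdot(Z,W)). \tag{13}$$

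Given $x(Z)$, factor $F'(x(Z))$ as an invertible matrix times a matrix $\mathbf O$ with orthonormal rows. Then $\mathbf G=\mathbf O[y_1',\dots,y_n']$ is a standard Gaussian $n\times n$ matrix, and
$$\mathbb E_W|V/R|^2=n\|\mathbf G^{-1}\|_{\mathrm{HS}}^2.$$
The length of each row of $\mathbf G^{-1}$ is distributed as $1/|N(0,1)|$. Hence $[Q]_0^2\le(1+n^4/\eta^2)R^2$ with probability at least $1-\eta$.

Apply Lemma 5 to $p=[Q]_a^2$. Together with Lemma 4, it gives $K=\Lambda^{O(1)}\ge1$ with
$$\mathbb P\big(\sqrt q\le K|R|\big)\ge1-3\eta. \tag{14}$$
By Lemma 5(i) and (F1), at every $Z$,
$$(\mathbb E_W|Q_\beta|^4)^{1/4}\le\Lambda^{O(|\beta|+1)}\sqrt{q(Z)}. \tag{15}$$
Therefore there is $a_1=\Lambda^{-O(1)}$ such that
$$S(Z,W)=1+\sum_\beta a_1^{|\beta|}\frac{|Q_\beta|}{\sqrt{q(Z)}}+\sum_ja_1^j\frac{|q_j|}{q(Z)}$$
satisfies
$$\mathbb E_WS^4\le\Lambda^{O(1)}\quad\text{for every }Z. \tag{16}$$
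This follows from Minkowski's inequality, (15) and Lemma 5(ii). The polynomials $|Q_\beta|^4$ and $q_j^4$ have degree at most $8nD$. Hence (16) also holds when $W$ consists of $2n$ independent copies of $Y$.

The function $R(O_uZ)$ does not depend on $W$. By (15), we can fix $\lambda=\Lambda^{-O(1)}\le a_1/2$ so that
$$|R(O_uZ)-R(Z)|\le\frac{\sqrt{q(Z)}}{16K}\quad\text{for all }Z\text{ and all complex }|u|_\infty\le2\lambda. \tag{17}$$

Let $\rho$ be a probability density on $[-\lambda,\lambda]^n$ that is a product of rescaled copies of a fixed smooth bump. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, with $\chi(t)=0$ for $|t|\le1/2$ and $\chi(t)=1$ for $|t|\ge1$. For any smooth $H:\mathbb R^n\to[0,1]$, define the smooth function
$$\Psi(Z)=\chi\Big(\frac{KR(Z)}{\sqrt{q(Z)}}\Big)\int H\big(F(x(O_uZ))\big)\rho(u)\,du.$$

**Lemma 6.** *For every $Z$ and every real $\theta$, the expectation $\mathbb E_W\Psi(Z_\theta)$ changes by at most $\Lambda^{O(1)}|\theta|^3$ when the Gaussian vector $W$ is replaced by $2n$ independent copies of $Y$. The bound does not depend on $H$.*

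*Proof.* Fix $Z$ and $W$. Put $b=\sqrt{q(Z)}$ and $\psi(\theta)=\Psi(Z_\theta)$. By (17) and the definition of $S$, there is $\varrho=\Lambda^{-O(1)}/S$ such that, for complex $|\theta|\le\varrho$ and $|u|_\infty\le2\lambda$,
$$|R(O_uZ_\theta)-R(Z)|\le\frac b{8K},\qquad|q(Z_\theta)-b^2|\le\frac{b^2}4,\qquad|V(\zeta\cdot(Z,W))|\le bS.$$
We claim that, for some $\Xi=\Lambda^{O(1)}S\ge2/\varrho$,
$$|\psi^{(j)}(\theta)|\le\Xi^j\qquad\text{for }0\le j\le3\text{ and real }|\theta|\le\varrho/2. \tag{18}$$

If $|R(Z)|\le b/(4K)$, then $K|R(Z_\theta)|/\sqrt{q(Z_\theta)}<1/2$ on this interval. So $\psi$ vanishes there.

Otherwise $|R(O_uZ_\theta)|\ge b/(8K)$ on the whole complex polydisc. The field $v$ in (13) is then holomorphic there and bounded by $8KS$. The function $KR(Z_\theta)/\sqrt{q(Z_\theta)}$ is holomorphic and bounded by $\Lambda^{O(1)}$, so Cauchy's estimates control the derivatives of the cutoff factor. For the other factor, (13) and integration by parts give
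$$\frac{d^j}{d\theta^j}\int H(\mathcal F)\rho\,du=\int H(\mathcal F)\,\mathcal A^j\rho\,du,\qquad\mathcal Aw=\partial_\theta w-\operatorname{div}_u(wv).$$
No derivative falls on $H$. For $j\le3$, the expression $\mathcal A^j\rho$ has $O(n^j)$ terms. In each term, the factors of $v$ and the derivatives in $\theta$ together number at most $j$, and there are at most $j$ derivatives in $u$. Cauchy's estimates give $\|\mathcal A^j\rho\|_{L^1}\le(\Lambda^{O(1)}S)^j$. This proves (18).

Let $\psi_2$ be the quadratic Taylor polynomial of $\psi$ at 0. Then
$$|\psi(\theta)-\psi_2(\theta)|\le4\,\Xi^3|\theta|^3\quad\text{for all real }\theta.$$
For $\Xi|\theta|\le1$ this is Taylor's theorem. For $\Xi|\theta|>1$ it follows from $0\le\psi\le1$ and (18) at $\theta=0$.

By the chain rule, $\psi_2(\theta)$ is a polynomial of degree at most two in $W$. It therefore has the same expectation under both laws. Finally, (16) gives $\mathbb E_W\Xi^3\le\Lambda^{O(1)}$ under both laws. ∎

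### B.3 Completion of the proof

Write a standard Gaussian $Z$ as $J^{-1/2}(W_1+\dots+W_J)$, with independent standard Gaussian summands. Replace the summands one at a time by independent vectors, each consisting of $2n$ independent copies of $Y$. Call the result $\widetilde Z$.

Conditionally on the other summands, each replacement is covered by Lemma 6 with $\sin\theta=J^{-1/2}$. Thus
$$|\mathbb E\Psi(Z)-\mathbb E\Psi(\widetilde Z)|\le\Lambda^{O(1)}J^{-1/2}\le\eta$$
for a suitable integer $J=\Lambda^{O(1)}\ge2$. Choose the constant in the theorem so that $T\ge2nJ$.

Let $H$ vanish on the compact set $F(\mathcal L)$. With probability at least $1-\eta$, all $2nJ$ copies of $Y$ lie in $\mathcal S$. In that event $x(O_u\widetilde Z)\in\mathcal L$ for every $u$, so $\Psi(\widetilde Z)=0$. Hence $\mathbb E\Psi(\widetilde Z)\le\eta$.

On the other hand, $x(O_uZ)$ is standard Gaussian for every $u$. By (14), $\mathbb E\Psi(Z)\ge\mathbb EH(F(\xi))-3\eta$. It follows that $\mathbb EH(F(\xi))\le5\eta$. Letting $H$ increase to the indicator of the complement of $F(\mathcal L)$ completes the proof. ∎

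## Appendix C. Proof of Lemma 2

Let $\phi$ be the piecewise linear function with values $h_j$ on the Kuhn triangulation of the grid. Explicitly,
$$\phi(x)=\sum_jh_j\,\varphi(2^lx-j),\qquad\varphi(y)=\sigma\Big(1-\max_i\sigma(y_i)-\max_i\sigma(-y_i)\Big).$$
Then $\|\phi-h\|_\infty\le C(1+R)2^{-l\alpha}$, and $\phi$ has Lipschitz constant at most $C(1+R)2^{l(1-\alpha)}$. Use the second bound at distances below $2^{-l}$ and the first at larger distances. This gives $\|\phi\|_\alpha\le C(1+R)$.

To realize $\phi$, fix a residue class $e\in\{0,1,2,3\}^d$ and put $y=2^lx-e$. The hats with $j\equiv e\pmod4$ have disjoint supports. Their sum is
$$\varphi_e(x)=\sigma\Big(1-\max_i\pi(y_i)-\max_i\pi(-y_i)\Big),\qquad\pi(t)=\sum_{i=1}^2\sigma\Big(1-4\Delta\Big(\frac{t-i}4\Big)\Big).$$
Indeed, $\pi$ has period 4, equals $\sigma$ on $[-1,1]$, and satisfies $\pi(t)+\pi(-t)\ge1$ on $[1,3]$. By Lemma 1, $\varphi_e$ is a network of bounded width and depth $O(l)$.

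Where $\varphi_e(x)>0$, the active node is given by $j_i=4\lfloor t_i\rfloor+e_i$ with $t_i=(y_i+2)/4$, and the fractional part of $t_i$ lies in $[1/4,3/4]$. Starting from $t=t_i$, perform for $c=l-1,\dots,0$ the operations
$$\beta_c=\min\{1,\sigma(4(t-2^c))\},\qquad t\leftarrow t-2^c\beta_c.$$
At such points they give the binary digits of $\lfloor t_i\rfloor$ exactly. At all other points their outputs lie in $[0,1]$.

Feed these digits, followed by the two digits of $e_i$, into the circuit. Implement its gates by the NAND operation $1-\sigma(a+b-1)$, which preserves $[0,1]$. For each output $\beta$ we then have, everywhere on $\overline\Omega$,
$$\varphi_e\beta=\sigma(\varphi_e+\beta-1).$$
Summing these products over the binary digits of the positive and negative parts of $h_j$, and over the $4^d$ classes, gives $\phi$ exactly.

Multiplication by $2^c$ costs $c$ layers with bounded weights, and values are carried between layers by $t=\sigma(t)-\sigma(-t)$. The total width and depth are therefore polynomial in $S$, with all parameters bounded by 4. ∎
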